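# Order-Independent Estimation of the Best Fit in Low-Rank Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-$r$ canonical polyadic (CP) model is judged by its fit, and the natural benchmark is the best fit of any rank-$r$ model. We show that this benchmark is determined by an amount of data that is independent of the order, the dimensions, and the number of nonzeros of the tensor. Our main theorem says that the modes of any real or complex tensor can be merged at random into $\mathrm{poly}(r/\epsilon)$ modes while preserving the best rank-$r$ error up to a factor $1-\epsilon$. Nothing is assumed about uniqueness, conditioning, or noise. Consequently, $\mathrm{poly}(r/\epsilon)$ linear measurements give the best error to relative accuracy $\epsilon$, and $\mathrm{poly}(r/\epsilon)$ sampling operations give the best fit to additive accuracy $\epsilon$. The zero-error case makes a theorem of Draisma and Kuttler effective: tensors of border rank at most $r$ are defined by equations of degree $2^{\mathrm{poly}(r)}$, whatever their order.

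## 1. Introduction

The CP decomposition approximates a $d$-way tensor by a sum of $r$ rank-one tensors. It is usually computed by alternating least squares (ALS), each step of which is a least squares problem whose matrix is a Khatri-Rao product (KRP).

Larsen and Kolda [13] showed that $O(r^{d-1}/\epsilon)$ sampled rows suffice for one step, regardless of the dimensions and the number of nonzeros. Their guarantee says nothing about the decomposition as a whole. To decide when to stop, they estimate the current fit from as many as $2^{27}$ entries, and they ask for a better criterion.

Ideally, one would compare the current fit with the best possible fit. We ask how much data this takes, and we find that it depends only on the rank and the accuracy. In particular, the order plays no role, although the number of parameters in the model grows with it.

### 1.1. Best-fit problem

Let $\mathcal X$ be a real or complex tensor of size $n_1\times\cdots\times n_d$. Define
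$$\operatorname{err}_r(\mathcal X)=\inf\{\|\mathcal X-\mathcal M\| : \operatorname{rank}\mathcal M\le r\},$$
where the norm is the Frobenius norm. The best fit is $1-\operatorname{err}_r(\mathcal X)/\|\mathcal X\|$. The infimum need not be attained, and near-optimal models may have huge components that almost cancel [5]. We say that $\mathcal X$ has *border rank* at most $r$ if $\operatorname{err}_r(\mathcal X)=0$.

A map $h:[d]\to[m]$ divides the modes into $m$ *blocks*. The *merged tensor* $\mathcal X^h$ has the same entries as $\mathcal X$, but the indices in each block form a single index. An empty block gives a mode of size one. Merging enlarges the set of rank-$r$ models, so it can only lower the error. We prove that a uniformly random $h$ with $m=\mathrm{poly}(r/(\epsilon\delta))$ satisfies
$$(1-\epsilon)\operatorname{err}_r(\mathcal X)\le \operatorname{err}_r(\mathcal X^h)\le\operatorname{err}_r(\mathcal X)\tag{1.1}$$
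with probability at least $1-\delta$.

Randomness is necessary. A matrix padded with modes of size one loses all of its error when its two nontrivial modes share a block.

### 1.2. Related work

Bharadwaj et al. [2] sample the exact leverage scores of a KRP, which removes the exponential dependence on $d$ from a single ALS step. For the full problem, Song, Woodruff, and Zhong [20] reduce to a core of size exponential in $d$. Mahankali, Woodruff, and Zhang [15] obtain polynomial dependence on $d$ for tensor trains. Sketching mode by mode, as in section 5, estimates $\operatorname{err}_r$ from $\mathrm{poly}(d,r,1/\epsilon)$ measurements. We know of no earlier bound for general $r$ that is free of $d$.

For matrices, the best error can be estimated by sampling [7] or sketching [14] at a cost independent of the dimensions. Hayashi and Yoshida [9] give a constant-time estimate for the Tucker model when the order is fixed and the entries are bounded.

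Merging modes is an established way to speed up CP computations [17, 21]. Its justification there rests on uniqueness of the merged decomposition, which forces the merged factors to split. That argument is unavailable for arbitrary data.

Two order-independent results are closest to ours. Draisma and Kuttler [6] proved that border rank at most $r$ is defined by equations whose degree depends only on $r$. Their proof uses Noetherianity and gives neither an explicit degree nor a statement about approximation. For $r=1$, the product test of Harrow and Montanaro [8], reanalyzed by Soleimanifar and Wright [19], measures the distance to rank one up to a constant factor. We use their swap operators. We also recall random grouping of subsystems being used in tolerant product testing, which is the case $r=1$ with additive error, and we claim no priority for that case.

### 1.3. Our contributions

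- We prove (1.1) for every tensor and every rank; see Theorem 4.2. More strongly, every ALS fixed point of the merged problem with a competitive error is close to a rank-$r$ model of the original tensor; see Theorem 4.1.
- We obtain what is, to our knowledge, the first explicit degree bound in the Draisma–Kuttler theorem; see Corollary 4.3.
- We estimate the best error to relative accuracy from $\mathrm{poly}(r/\epsilon)$ linear measurements; see Theorem 5.2.
- We estimate the best fit to additive accuracy from $\mathrm{poly}(r/\epsilon)$ sampling operations; see Theorem 5.3.

These results concern the amount of data required. The polynomials have large degree, and the final optimization is not claimed to take polynomial time. Even the rank-one problem is NP-hard [11].

## 2. Background on merged tensors and KRPs

We refer to [12] for basic tensor notation. We regard tensors as vectors, and an operator defined on some of the modes acts as the identity on the others. Operator norms are spectral norms, and all projectors are orthogonal. We identify a block $b$ with its set of modes.

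A *product* has the form $\bigotimes_k c_k$, with one factor per mode. We write $c_S=\bigotimes_{k\in S}c_k$. A *block product* has the form $t=\bigotimes_b t_b$, with one factor per block, and $t_{-b}$ denotes $t$ with block $b$ omitted. The factors of a unit product or unit block product are taken to be unit vectors.

Let $\mathcal M=\sum_{j=1}^r a_jt_j$, where the $t_j$ are unit block products. Let $P_b$ project onto the span of the $t_{j,-b}$, which is the column space of the KRP in the ALS step for block $b$. That step replaces $\mathcal M$ by $P_b\mathcal X$ and lowers the squared error by $\|P_b(\mathcal X-\mathcal M)\|^2$. We call the decomposition *$\gamma$-stationary* if $\|P_b(\mathcal X-\mathcal M)\|\le\gamma$ for all $b$.

For a unit vector $u$, let $Q_u=I-uu^*$. Since $\|uu^*+vv^*\|=1+|u^*v|$,
$$Q_u+Q_v\succeq \tfrac12(1-|u^*v|^2)\,I.\tag{2.1}$$
For unit block products, define
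$$\rho(t,t')=\sum_b\big(1-|t_b^*t_b'|^2\big)=\tfrac12\sum_b\|t_bt_b^*-t_b't_b'^*\|_F^2 .$$
The second expression shows that $\sqrt\rho$ obeys the triangle inequality.

Commuting projectors $R_1,\dots,R_d$ and a vector $x$ define a measure on subsets $T\subseteq[d]$ by
$$\mu(T)=\Big\|\prod_{k\in T}R_k\prod_{k\notin T}(I-R_k)\,x\Big\|^2 .$$
Each event $\mathcal A$ has a corresponding projector $A$, with $\mu(\mathcal A)=\|Ax\|^2$. We need two such measures.

**Definition 2.1.** The *deviation pattern* of a tensor $y$ about a unit product $c$ is given by $R_k=Q_{c_k}$ and $x=y$. The *degree* of the component of $y$ indexed by $T$ is $|T|$.

**Definition 2.2.** The *swap pattern* of $y$ is given by $R_k=(I-F_k)/2$ and $x=y\otimes y$, where $F_k$ exchanges the two copies of mode $k$. We write $F_S=\prod_{k\in S}F_k$.

## 3. Tools for ill-conditioned KRPs

Because the terms of a model can cancel, we need statements that hold on the whole column space of a KRP.

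### 3.1. Bounding the column space

**Lemma 3.1.** Let $q\ge1$, and let $P$ project onto the span of at most $q$ unit block products $t_j$.

(a) Let $N=\sum_bR_b$, where $R_b$ is a projector on block $b$, and suppose that $t_j^*Nt_j\le\beta$ for all $j$. Then every unit vector $y$ in the span satisfies $y^*Ny\le2\beta+2q\log q$. Moreover, for every $D$,
$$\|\mathbf 1[N\ge D]\,P\|^2\le q\,e^{(2\beta-D)/(2q)} .$$

(b) Let $P'$ be the projector for a second such family, with $\rho(t_i,t'_j)\ge\Delta$ for all $i,j$. Then $\|PP'\|^2\le q^2e^{-\Delta/(2q)}$.

*Proof.* Assign each block independently to term $j$ with probability $1/q$, and to no term with the remaining probability. Let $\Pi_j$ be the product of $t_{j,b}t_{j,b}^*$ over the blocks assigned to $j$. These projectors commute, and $\Pi_jt_j=t_j$. Hence $P\preceq I-\prod_j(I-\Pi_j)\preceq\sum_j\Pi_j$. Taking expectations gives
$$P\preceq\sum_j\Gamma_j,\qquad \Gamma_j=\bigotimes_b\big(I-Q_{t_{j,b}}/q\big).\tag{3.1}$$

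For (a), fix $j$ and $b$, and put $Q=Q_{t_{j,b}}$ and $p=\|R_bt_{j,b}\|^2$. Splitting a vector along $t_{j,b}$ and its complement shows that $R_b\preceq2Q+2pI$. Thus $I-Q/q\preceq\exp((2pI-R_b)/(2q))$, and (3.1) gives $yy^*\preceq qe^{\beta/q}e^{-N/(2q)}$. Therefore $y^*e^{N/(2q)}y\le qe^{\beta/q}$. The two claims follow from the inequalities of Jensen and Markov.

For (b), applying (3.1) to both families gives $\|PP'\|^2\le\sum_{i,j}\|\Gamma_i^{1/2}\Gamma_j'\Gamma_i^{1/2}\|$. Consider one block, with projectors $Q,Q'$ and $\sigma=1-|t_{i,b}^*t'_{j,b}|^2$. By (2.1),
$$I-Q'/q\preceq(1-\sigma/(2q))I+Q/q .$$
After conjugation by $(I-Q/q)^{1/2}$, the right side has norm at most $1-\sigma/(2q)$. Multiply these bounds over the blocks. ∎

### 3.2. Appending factors

Fix unit block products $t_j$, and let $P$ project onto their span. We call a family of vectors $(g_j)$ a *$\kappa$-multiplier* if
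$$\Big\|\sum_ja_j\,g_j\otimes t_j\Big\|^2\le\kappa\Big\|\sum_ja_jt_j\Big\|^2\quad\text{for all scalars }a_j .$$
Such inequalities extend to vector coefficients $a_j$ by summing over coordinates. It follows that the constants multiply under tensor products of multipliers. They add under direct sums, and applying a linear map $L$ to every $g_j$ multiplies the constant by at most $\|L\|^2$.

**Lemma 3.2.**

(a) Let $c_b$ be a unit vector on block $b$ with $\lambda=\|Q_{c_b}P\|^2\le1/2$. Then $t_{j,b}=\alpha_j(c_b+g_j)$, where $\alpha_j\ne0$, $g_j\perp c_b$, and $(g_j)$ is a $2\lambda$-multiplier.

(b) Let $c$ be a unit product on a set $S$ of modes. Suppose that $u_j=\bigoplus_{k\in S}u_{j,k}$, with $u_{j,k}\perp c_k$, is a $\kappa$-multiplier with $\kappa\le1/2$. Then the part of $\bigotimes_{k\in S}(c_k+u_{j,k})$ of degree at least $p$ is a $2\kappa^p$-multiplier.

*Proof.* For (a), we have $|\alpha_j|^2\ge1-\lambda$. Put $z_j=\alpha_jt_{j,-b}$. Splitting $y=\sum_j a_jt_j$ by $Q_{c_b}$ gives
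$$\Big\|\sum_ja_jg_j\otimes z_j\Big\|^2\le\lambda\|y\|^2\quad\text{and}\quad\Big\|\sum_ja_jt_j\Big\|^2\le2\Big\|\sum_ja_jz_j\Big\|^2 .$$
Apply the second inequality with the vector coefficients $a_jg_j$, and then apply the first.

For (b), the part of degree $i$ is the image of $u_j^{\otimes i}$ under the map that keeps the increasing $i$-tuples of modes. This map has norm at most one, so that part is a $\kappa^i$-multiplier. Different degrees are orthogonal, and $\sum_{i\ge p}\kappa^i\le2\kappa^p$. ∎

### 3.3. Detecting products

Part (a) below is a form of the product test [8], proved by the induction of [19]. Part (b) is a second-order version.

**Lemma 3.3.** Let $y$ be a unit tensor with swap pattern $\mu$, and let $S$ be a set of modes.

(a) Some unit product $c$ on $S$ satisfies $\|Q_cy\|^2\le2\mu(T\cap S\neq\emptyset)$.

(b) Let $c$ be any unit product on $S$ with $\|Q_cy\|^2\le\lambda\le1/2$. The part $y_{\ge2}$ of $y$ that has degree at least two on $S$ satisfies
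$$\|y_{\ge2}\|\le2\mu(|T\cap S|\ge2)^{1/2}+2\lambda .$$

*Proof.* For (a), let $\omega(y)=\max_c\|c^*y\|^2$ and $\pi(y)=\mu(T\cap S=\emptyset)$. We show that $\pi\le(1+\omega)/2$ by induction on $|S|$. Both quantities equal one if $S$ is empty. Otherwise, take a singular value decomposition $y=\sum_i\sqrt{\sigma_i}\,u_i\otimes y_i$ along one mode of $S$. Symmetrizing that mode of $y\otimes y$ gives
$$\pi(y)\le\sum_i\sigma_i^2\pi(y_i)+\sum_{i<j}\sigma_i\sigma_j\le\tfrac12+\tfrac12\sum_i\sigma_i^2\omega(y_i)\le\tfrac12(1+\omega(y)),$$
where the last step uses $\sigma_i\omega(y_i)\le\omega(y)$.

For (b), write $y=\sum_{U\subseteq S}y_U$ according to the set of modes that deviate from $c$. Thus $y_\emptyset=c\otimes z$ with $\|z\|^2\ge1/2$. Put $v=y-y_\emptyset$, and let $A$ be the projector of the event $|T\cap S|\ge2$ in the swap pattern. Since $A(y_\emptyset\otimes y_\emptyset)=0$ and $\|v\otimes v\|\le\lambda$, it suffices to prove
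$$\|A(v\otimes y_\emptyset+y_\emptyset\otimes v)\|^2\ge\|y_{\ge2}\|^2/4.\tag{3.2}$$

Let $F'$ swap all modes outside $S$, and put $g_U=\frac12(I+F')(y_U\otimes y_\emptyset)$. Then
$$\|g_U\|^2=\tfrac12\big(\|y_U\|^2\|z\|^2+\|z^*y_U\|^2\big)\ge\|y_U\|^2/4 .$$
The projector $(I+F')/2$ maps the vector on the left of (3.2) to $\sum_{U\ne\emptyset}A(I+F_U)g_U$. The summands are orthogonal, because swaps preserve the set of modes at which exactly one copy deviates.

The vectors $F_Vg_U$ with $V\subseteq U$ are also orthogonal, since they differ in which copy deviates. Hence the measure that $g_U$ induces on $T\cap S$ is uniform over the subsets of $U$. The operator $I+F_U$ doubles the even subsets and removes the odd ones. For $|U|\ge2$, we obtain
$$\|A(I+F_U)g_U\|^2=4\,(2^{|U|-1}-1)\,2^{-|U|}\|g_U\|^2\ge\|g_U\|^2 .$$
Summing over $U$ proves (3.2). ∎

### 3.4. Capping leverage scores

The next lemma is a block version of the reweighting theorem of Cohen et al. [4].

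**Lemma 3.4.** Let $G_1,\dots,G_d$ be positive semidefinite $r\times r$ matrices, and let $\theta>0$. There exist $s_k\in[0,1]$ and $\ell_k\in[0,\theta]$ such that $\sum_k\ell_k\le r$,
$$s_kG_k\preceq\ell_k\sum_ls_lG_l,$$
and $\ell_k=\theta$ whenever $s_k<1$.

*Proof.* For $\zeta>0$, put $G_\zeta=\zeta I+\sum_ls_lG_l$. The function $\theta\sum_k\log s_k-\log\det G_\zeta$ attains its maximum on $(0,1]^d$. At a maximizer, $\ell_k=s_k\operatorname{tr}(G_kG_\zeta^{-1})$ is at most $\theta$, with equality if $s_k<1$. Also $\sum_k\ell_k\le r$ and $s_kG_k\preceq\ell_kG_\zeta$. Let $\zeta\to0$ along a subsequence on which $(s,\ell)$ converges. ∎

## 4. Random merging of modes and main theorem

Throughout, $h:[d]\to[m]$ is uniformly random and $C$ is a sufficiently large absolute constant. The following result is proved in Appendix A.

**Theorem 4.1 (Rounding merged models).** Let $K=m^{1/132}\ge Cr$ and $\eta>\operatorname{err}_r(\mathcal X)$. With probability at least $1-C/K$, the following holds. Every $(\eta/m)$-stationary sum $\mathcal M$ of $r$ block products with $\|\mathcal X-\mathcal M\|\le\eta$ is within distance $\eta/K$ of a $d$-way tensor of rank at most $r$.

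**Theorem 4.2 (Random merging preserves the best error).** Let $\mathcal X$ be a real or complex tensor of any order and size, and let $\epsilon,\delta\in(0,1)$. If
$$m\ge\big(C\max\{r,1/\epsilon,1/\delta\}\big)^{132},$$
then with probability at least $1-\delta$,
$$(1-\epsilon)\operatorname{err}_r(\mathcal X)\le\operatorname{err}_r(\mathcal X^h)\le\operatorname{err}_r(\mathcal X).$$

*Proof.* The upper bound always holds, so we may assume that $\eta=2\operatorname{err}_r(\mathcal X)$ is positive. Choose a sum $\mathcal M$ of $r$ block products with
$$\|\mathcal X-\mathcal M\|^2\le\operatorname{err}_r(\mathcal X^h)^2+\eta^2/m^2 .$$
No ALS step can gain more than $\eta^2/m^2$, so $\mathcal M$ is $(\eta/m)$-stationary. Its error is at most $\eta$. On the event of Theorem 4.1,
$$\operatorname{err}_r(\mathcal X)\le\operatorname{err}_r(\mathcal X^h)+\frac\eta m+\frac\eta K\le\operatorname{err}_r(\mathcal X^h)+\frac4K\operatorname{err}_r(\mathcal X).\qquad∎$$

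Because the accuracy is relative, the theorem also has an exact consequence.

**Corollary 4.3.** There is an $m=\mathrm{poly}(r)$ such that a tensor has border rank at most $r$ if and only if all of its mergings into $m$ modes do. Over $\mathbb C$, the tensors of border rank at most $r$, in any format, are the common zeros of polynomials of degree at most $2^{\mathrm{poly}(r)}$.

*Proof.* The first claim is Theorem 4.2 with $\epsilon=\delta=1/2$.

An $m$-way tensor has border rank at most $r$ exactly when two conditions hold. First, its mode unfoldings have rank at most $r$, which is expressed by minors of degree $r+1$. Second, all of its images in $(\mathbb C^r)^{\otimes m}$ under modewise linear maps lie in the variety $V$ of tensors of border rank at most $r$.

The variety $V$ is the closure of the image of a map of degree $m$ in $mr^2$ variables. Bézout's inequality therefore gives $\deg V\le m^{mr^2}$. An irreducible variety is the zero set of polynomials of degree at most its own degree [10]. Composing these polynomials with the linear maps does not raise their degree. ∎

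## 5. Estimating the best fit

Once the order is $\mathrm{poly}(r/(\epsilon\delta))$, established techniques remove the dependence on the dimensions. In this section tensors are real and $\epsilon,\delta\in(0,1/2)$. It suffices to achieve accuracy $O(\epsilon)$ with failure probability $O(\delta)$. We use a covering bound for tensor trains; compare [18].

**Lemma 5.1.** For $\vartheta\in(0,1/2)$, the tensors in $(\mathbb R^s)^{\otimes m}$ of rank at most $q$ and norm at most $3$ can be covered by $\exp(O(msq^2\log(m/\vartheta)))$ balls of radius $\vartheta$.

*Proof.* Successive singular value decompositions write such a tensor as $3$ times a chain of $m$ cores. Each core is a matrix of size at most $sq\times q$ and spectral norm at most one. Replace each core by a point in a $\vartheta/(3m)$-net of that unit ball. ∎

### 5.1. Relative accuracy from a linear sketch

**Theorem 5.2.** For every format, there is a random linear map into $\mathbb R^t$, with $t=\mathrm{poly}(r/(\epsilon\delta))$, that has the following property. For every $\mathcal X$, the image of $\mathcal X$ determines $\operatorname{err}_r(\mathcal X)$ within a factor $1\pm\epsilon$ with probability at least $1-\delta$.

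*Proof.* The map has three stages. The first forms $\mathcal X^h$ as in Theorem 4.2.

The second stage multiplies each merged mode by an independent matrix with $s$ rows and random entries $\pm1/\sqrt s$. We use the following projection-cost preservation theorem [3, 16]. For a fixed matrix $A$, such a matrix $S$ with $s=O((r+\log(1/\delta'))/\epsilon'^2)$ satisfies
$$\|SA(I-P)\|_F^2=(1\pm\epsilon')\|A(I-P)\|_F^2$$
for all projectors $P$ of rank at most $r$, with probability at least $1-\delta'$. If $A$ is a mode unfolding, then $\operatorname{err}_r^2$ is the infimum of $\|A(I-P)\|_F^2$ over projectors onto column spaces of KRPs with $r$ columns. Apply the theorem to one mode at a time, with $\epsilon'=\epsilon/m$ and $\delta'=\delta/m$. The result $\mathcal Y\in(\mathbb R^s)^{\otimes m}$ satisfies $\operatorname{err}_r(\mathcal Y)=(1\pm O(\epsilon))\operatorname{err}_r(\mathcal X)$.

The third stage applies a $t\times s^m$ matrix $\Phi$ with random entries $\pm1/\sqrt t$. The estimate is
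$$\inf_{\operatorname{rank}\mathcal M\le r}\|\Phi\mathcal Y-\Phi\mathcal M\| .$$
This is zero if $\operatorname{err}_r(\mathcal Y)=0$. Otherwise, fix a model $\mathcal M_0$ with error at most $2\operatorname{err}_r(\mathcal Y)$, and let $u$ be the unit vector along $\mathcal Y-\mathcal M_0$. Every normalized residual $(\mathcal Y-\mathcal M)/\|\mathcal Y-\mathcal M\|$ equals $au+\mathcal Z$, where $0\le a\le2$, $\operatorname{rank}\mathcal Z\le2r$, and $\|\mathcal Z\|\le3$.

By Lemma 5.1, these residuals have a net of radius $\epsilon s^{-m/2}$ and size $\exp(\mathrm{poly}(r/(\epsilon\delta)))$. The matrix $\Phi$ preserves the norm of a fixed vector within $1\pm\epsilon$, except with probability $2e^{-\Omega(\epsilon^2t)}$ [1]. A union bound handles the net, and $\|\Phi\|\le s^{m/2}$ extends the conclusion to every residual. ∎

Since the sketch is linear, it can be accumulated in one pass over the nonzeros or summed across machines.

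### 5.2. Additive accuracy from sampling

Sampling cannot give relative accuracy, because one tiny entry may account for the entire error. For additive accuracy, we assume that $\|\mathcal X\|$ is known and allow three operations on $\mathcal X^h$:

- look up an entry;
- draw an entry with probability proportional to its square;
- given a fiber, obtain its norm or draw from it in the same way.

For a sparse tensor, it suffices to sort the nonzeros once per merged mode and store running sums of squares.

**Theorem 5.3.** With probability at least $1-\delta$, the best rank-$r$ fit can be estimated within $\pm\epsilon$ using $\mathrm{poly}(r/(\epsilon\delta))$ of these operations.

*Proof.* Normalize so that $\|\mathcal X\|=1$, and put $\mathcal Y=\mathcal X^h$. By Theorem 4.2, and after adjusting $\epsilon$ polynomially, it suffices to estimate
$$g(\mathcal Y)=\|\mathcal Y\|^2-\operatorname{err}_r(\mathcal Y)^2=\sup\{\langle\mathcal Y,\mathcal M\rangle^2:\|\mathcal M\|=1,\ \operatorname{rank}\mathcal M\le r\}.$$
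We use a standard estimator. If $x$ is a unit vector and $i$ is drawn with probability $x_i^2$, then $z_i/x_i$ has mean $\langle x,z\rangle$ and second moment at most $\|z\|^2$.

First we compress each mode, following [7]. Put $\zeta=\epsilon/(rm)$, and let $Y_b$ be the mode-$b$ unfolding. Draw $s$ entries, and let the columns of $B_b$ be the mode-$b$ fibers through them, scaled to norm $1/\sqrt s$. Then $\mathbb E\|B_bB_b^*-Y_bY_b^*\|_F^2\le1/s$. The estimator above gives a symmetric approximation $\hat G_b$ of $B_b^*B_b$. With polynomially many operations, and with probability at least $1-\delta$, we have
$$\|B_bB_b^*-Y_bY_b^*\|\le\zeta\quad\text{and}\quad\|\hat G_b-B_b^*B_b\|\le\zeta^2\quad\text{for all }b .$$

Let $U_b,\Sigma_b$ hold the eigenpairs of $\hat G_b$ with eigenvalues above $\zeta$, and set $V_b=B_bU_b\Sigma_b^{-1/2}$. Then $\|V_b^*V_b-I\|\le\zeta$. If a unit vector $x$ is orthogonal to the range of $V_b$, then $\|B_b^*x\|^2\le\zeta+\zeta^2$, and so $\|Y_b^*x\|^2\le3\zeta$.

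Now $g(\mathcal Y)$ is the supremum of $\|Y_bP\|_F^2$ over KRP projectors of rank at most $r$. Hence projecting mode $b$ onto the range of $V_b$ lowers $g$ by at most $3r\zeta$, also after other modes have been projected. The core $\mathcal C=(\bigotimes_bV_b^*)\mathcal Y$ therefore satisfies $g(\mathcal C)=g(\mathcal Y)\pm O(\epsilon)$. If some $V_b$ is empty, we output zero for $g$.

Finally, $\langle\mathcal C,\mathcal M\rangle=\langle\mathcal Y,(\bigotimes_bV_b)\mathcal M\rangle$. For unit $\mathcal M$, one draw from $\mathcal Y$ estimates this with second moment at most $(1+\zeta)^m\le3$. Each draw needs one row of each $V_b$, which takes $ms$ lookups that do not depend on $\mathcal M$. By Lemma 5.1 and the median of means, polynomially many draws give accuracy $\epsilon$ simultaneously on an $\epsilon$-net of unit rank-$r$ models. Output the largest squared estimate. ∎

The same one-entry estimator gives $\langle\mathcal X,\mathcal M\rangle$, and hence the fit, for the current ALS iterate. Comparing it with Theorem 5.3 bounds how much any further iteration or restart could gain.

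## 6. Conclusions

For determining the best rank-$r$ error, every tensor behaves like one of order $\mathrm{poly}(r/\epsilon)$. This gives estimates of the optimal fit whose data requirements depend only on the rank, accuracy, and confidence. It also gives an effective bounded-degree theorem for border rank.

Several questions remain. We made no attempt to optimize the exponent 132, and we do not know whether a number of blocks nearly linear in $r$ suffices. We do not know whether Theorem 5.3 needs the operations on fibers. It would also be interesting to extend Theorem 4.2 to other loss functions.

## Appendix A. Proof of Theorem 4.1

We compare $\mathcal M$ with a fixed rank-$r$ model $\mathcal M_0$ of the original tensor. We round the terms of $\mathcal M-\mathcal M_0$ to products in a way that leaves the terms of $\mathcal M_0$ unchanged. The rounding error then scales with $\eta$, however large $\mathcal X$ and the individual terms may be.

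Scale so that $\eta=1$. All implied constants are absolute, $K\ge2r$ is sufficiently large, and $m=K^{132}$. Set
$$D=\lceil K^5\rceil,\qquad\theta=K^{-58}.$$

Choose a linear combination $\mathcal M_0$ of unit products $c^1,\dots,c^r$ such that $\mathcal E=\mathcal X-\mathcal M_0$ has norm less than one. After a small perturbation, no two factors in the same mode are orthogonal. Hence $c^j_k$ is a multiple of $c_k^i+w^i_{j,k}$ for some $w^i_{j,k}\perp c^i_k$. Let $G_k^i$ be the Gram matrix of $w^i_{1,k},\dots,w^i_{r,k}$. For each $i$, Lemma 3.4 supplies numbers $s_k^i$ and $\ell_k^i$.

For $i\in[r]$, let $\mu_i$ be the deviation pattern of $\mathcal E$ about $c^i$. Let $\m_0$ denote the swap pattern of $\mathcal E$, written $\mu_0$ below. Each measure has mass at most one. Let $\nu_i$ be the restriction of $\mu_i$ to sets with $|T|\le D+2$, and define
$$p_k=\sum_{i=0}^r\nu_i(k\in T)+\sum_{i=1}^r\ell_k^i,\qquad\text{so that}\qquad\sum_kp_k=O(K^6).$$
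None of these objects depends on $h$.

In each nonempty block $b$, choose a mode $k_b$ with the largest $p_k$, and put $b^\circ=b\setminus\{k_b\}$. Setting aside the influential modes parallels the treatment of high-leverage rows in [13]. Let $\operatorname{odd}(T)$ be the number of blocks that meet $T$ in an odd number of modes. Our *structural conditions* are that, for all $i$ and $b$,
$$\mu_i\big(|T|>D+2,\ \operatorname{odd}(T)\le D\big)\le K^{22}/m^2,\tag{SC1}$$
$$\sum_{b'}\nu_i(|T\cap b'|\ge2)\le K^{12}/m,\tag{SC2}$$
$$\sum_{k\in b^\circ}p_k\le K^7/\sqrt m=K^{-59}.\tag{SC3}$$

### A.1. Rounding under the structural conditions

Assume (SC1)–(SC3), and let $\mathcal M$ be as in the theorem. Then
$$\mathcal Y=\mathcal M-\mathcal M_0=\mathcal E-(\mathcal X-\mathcal M)$$
has norm at most $2$. It is a linear combination of $2r$ unit block products $t_j$, which we call its terms.

**Step 1: Clustering the terms.** Join two terms if $\rho\le K^2$, and call the connected components *clusters*. Within a cluster, $\rho\le K^4$. Write $\mathcal Y_J=\sum_{j\in J}a_jt_j$ for the contribution of cluster $J$.

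By Lemma 3.1(b) with $q=K$, the projectors of two distinct clusters satisfy $\|PP'\|\le m^{-2}$. The same holds after one block is omitted. Thus $4\ge(1-K/m^2)\sum_J\|\mathcal Y_J\|^2$, and so $\|\mathcal Y_J\|\le3$.

It suffices to prove the following claim for each cluster.

> *The terms in $J$ can be replaced by products, with those of $\mathcal M_0$ unchanged, so that $\mathcal Y_J$ moves by at most $K^{-2}$.*

Indeed, there are at most $K$ clusters. The replacements turn $\mathcal M$ into a tensor of rank at most $r$ and move it by at most $1/K$.

Fix $J$. Let $P_b^J$ project onto the span of the $t_{j,-b}$ for the terms of $\mathcal M$ in $J$. Stationarity gives $\|P_b^J(\mathcal E-\mathcal Y)\|\le1/m$, and the other clusters contribute at most $3K/m^2$. Hence
$$\|P_b^J(\mathcal E-\mathcal Y_J)\|\le2/m\quad\text{for all }b.\tag{A.1}$$

**Step 2: Choosing a center.** We find a unit product $c$ such that
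$$\rho(c,t_j)=O(K^{14})\quad\text{for all }j\in J.\tag{A.2}$$
In this step, $\mathcal A$ is any event that depends only on $T\cap b$, and $A$ is its projector.

*Case I: $J$ contains a term $c^i$ of $\mathcal M_0$.* Take $c=c^i$, so that (A.2) holds. The operator $N=\sum_{b'\ne b}Q_{c_{b'}}$ counts the other blocks that meet $T$. Lemma 3.1(a), with $q=K$ and $\beta=K^4$, gives $\|P_b^J\mathbf 1[N\ge D]\|\le1/m$. Since $N<D$ implies $\operatorname{odd}(T)\le D$,
$$\|P_b^JA\mathcal E\|\le\mu_i\big(\mathcal A,\ \operatorname{odd}(T)\le D\big)^{1/2}+1/m .$$
The projectors $A$ and $P_b^J$ act on different blocks and so commute. By (A.1) and (SC1),
$$\|P_b^JA\mathcal Y_J\|^2=O\big(\nu_i(\mathcal A)+K^{22}/m^2\big).\tag{A.3}$$

*Case II: $J$ contains no term of $\mathcal M_0$.* If $\|\mathcal Y_J\|\le K^{-2}$, replacing its terms by zero proves the claim. Otherwise, put $y=\mathcal Y_J/\|\mathcal Y_J\|$, with swap pattern $\mu_y$.

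Here $P_b^J\mathcal Y_J=\mathcal Y_J$. By (A.1), $\mathcal Y_J\otimes\mathcal Y_J$ is within $8/m$ of $(P_b^J\otimes P_b^J)(\mathcal E\otimes\mathcal E)$. The projector $P_b^J\otimes P_b^J$ is that of at most $K^2$ block products on the doubled blocks.

Take $N=\sum_{b'\ne b}(I-F_{b'})/2$, which counts the other blocks that meet $T$ in an odd number of modes. Its mean in $t_{j,-b}\otimes t_{j',-b}$ is at most $\rho(t_j,t_{j'})/2\le K^4$. Lemma 3.1(a), with $q=K^2$, gives $\|(P_b^J\otimes P_b^J)\mathbf 1[N\ge D]\|\le1/m$. Arguing as in Case I and dividing by $\|\mathcal Y_J\|^4$, we obtain
$$\mu_y(\mathcal A)=O(K^8)\big(\nu_0(\mathcal A)+K^{22}/m^2\big).\tag{A.4}$$

Apply Lemma 3.3(a) separately to $b^\circ$ and to $\{k_b\}$, for every nonempty block. This defines a unit product $c$. By (A.4), (SC3), and $Q_{c_b}\preceq Q_{c_{b^\circ}}+Q_{c_{k_b}}$,
$$\|Q_{c_{b^\circ}}y\|^2=O(K^{-51}),\qquad\sum_b\|Q_{c_b}y\|^2=O(K^{14}).\tag{A.5}$$
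For each $j\in J$, Lemma 3.1(a) also gives $\sum_b\|Q_{t_{j,b}}y\|^2=O(K^4)$. Now (2.1) implies (A.2).

**Step 3: Replacing the block factors.** From now on, multipliers refer to the family $(t_j)_{j\in J}$, and $P$ projects onto its span. Put $\lambda_b=\|Q_{c_b}P\|^2$. Applying Lemma 3.1(a) and (A.2) to an orthonormal basis of the span gives
$$\sum_b\lambda_b\le\operatorname{tr}\Big(P\sum_bQ_{c_b}\Big)\le K^{16}.$$
Call $b$ *light* if $\lambda_b\le K^{-21}$, and *heavy* otherwise. At most $K^{37}$ blocks are heavy.

*Light blocks.* Write $t_{j,b}=\alpha_{j,b}(c_b+g_{j,b})$ as in Lemma 3.2(a). The degree-one part of $g_{j,b}$ has the form $\sum_{k\in b}w_{j,k}\otimes c_{b\setminus\{k\}}$, with $w_{j,k}\perp c_k$. The family $\bigoplus_{k\in b}w_{j,k}$ is a $2\lambda_b$-multiplier. Set
$$t'_{j,b}=\alpha_{j,b}\bigotimes_{k\in b}(c_k+w_{j,k}).$$
If $t_{j,b}$ is already a product, then $t'_{j,b}=t_{j,b}$.

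Let $\Pi_b$ project onto degree at most one on block $b$. Let $f_{j,b}$ be the part of $\bigotimes_{k\in b}(c_k+w_{j,k})$ of degree at least two. By Lemma 3.2(b), it is a $\kappa_b$-multiplier with $\kappa_b=8\lambda_b^2$.

*Heavy blocks.* Here we predict the factors on $b^\circ$ from the light blocks. Let $w_j$ be the direct sum of the $w_{j,k}$ over all modes in light blocks. It is a $2K^{16}$-multiplier.

In Case I, put $G=\sum_ks_k^iG_k^i$. By (SC3), the scores $\ell^i_k$ in any block sum to at most $2\theta$. Also, every $k\in b^\circ$ has $\ell_k^i<\theta$, and therefore $s_k^i=1$. Consequently,
$$\sum_{k\text{ in light blocks}}G_k^i\succeq(1-2\theta K^{37})\,G\succeq G/2,\qquad\sum_{k\in b^\circ}G_k^i\preceq\theta G .$$
It follows that there is a linear map $L_b$ into $\bigoplus_{k\in b^\circ}c_k^\perp$, with $\|L_b\|^2\le2\theta$, such that
$$L_b\Big(\bigoplus_{k\text{ in light blocks}}w^i_{l,k}\Big)=\bigoplus_{k\in b^\circ}w^i_{l,k}\quad\text{for all }l\in[r].\tag{A.6}$$
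In Case II, take $L_b=0$.

For every $j\in J$, write $L_bw_j=\bigoplus_{k\in b^\circ}u_{j,k}$ and set
$$t'_{j,b}=(c_{b^\circ}^*t_{j,b})\otimes\bigotimes_{k\in b^\circ}(c_k+u_{j,k}).$$
The first factor is a vector in the single mode $k_b$, so $t'_{j,b}$ is a product. If $t_j$ is the term $c^l$ of $\mathcal M_0$, then $w_{j,k}=w^i_{l,k}$ on the light blocks. In that case (A.6) gives $t'_{j,b}=t_{j,b}$.

Let $\Pi_b=c_{b^\circ}c_{b^\circ}^*$, and let $f_{j,b}$ be the part of $\bigotimes_{k\in b^\circ}(c_k+u_{j,k})$ of positive degree. The family $(L_bw_j)$ is a $4K^{-42}$-multiplier. Hence $(f_{j,b})$ is a $\kappa_b$-multiplier with $\kappa_b=8K^{-42}$.

For both kinds of block, we have the following three properties.

1. $\Pi_bt'_{j,b}=\Pi_bt_{j,b}$.
2. $(I-\Pi_b)t'_{j,b}$ is the image of $f_{j,b}\otimes t_{j,b}$ under a map of norm at most one that does not depend on $j$. The map applies $c_b^*$ or $c_{b^\circ}^*$ to the second factor.
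3. $\sum_b\kappa_b\le8K^{16-21}+8K^{37-42}=16K^{-5}$.

**Step 4: Bounding the change.** Let $\mathcal Y'_J=\sum_{j\in J}a_j\bigotimes_bt'_{j,b}$ and $\Pi=\bigotimes_b\Pi_b$. Split $\mathcal Y'_J$ into orthogonal pieces according to the set $S$ of blocks on which $I-\Pi_b$ acts.

By property 1, the piece for $S=\emptyset$ is $\Pi\mathcal Y_J$. By properties 1 and 2, the piece for a general $S$ is the image of
$$\sum_{j\in J}a_j\Big(\bigotimes_{b\in S}f_{j,b}\Big)\otimes t_j$$
under a map of norm at most one. Its squared norm is therefore at most $9\prod_{b\in S}\kappa_b$. Property 3 gives
$$\|\mathcal Y'_J-\Pi\mathcal Y_J\|^2\le9\Big(\prod_b(1+\kappa_b)-1\Big)=O(K^{-5}).\tag{A.7}$$

Put $A_b=I-\Pi_b$, so that $\|\mathcal Y_J-\Pi\mathcal Y_J\|^2\le\sum_b\|A_b\mathcal Y_J\|^2$. In the deviation pattern about $c$, the projector $A_b$ represents $|T\cap b|\ge2$ for a light block. It represents $T\cap b^\circ\ne\emptyset$ for a heavy block.

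In Case I, conditions (A.3), (SC2), and (SC3) give
$$\sum_b\|P_b^JA_b\mathcal Y_J\|^2=O\big(K^{22}/m+K^{37-59}\big).$$
To bound the complementary part, let $\mathcal Y_J^{(b)}$ be obtained by replacing the factors in block $b$ only. Only terms of $\mathcal M$ change, so $\mathcal Y_J^{(b)}-\mathcal Y_J$ lies in the range of $P_b^J$. By property 2,
$$\|(I-P_b^J)A_b\mathcal Y_J\|^2=\|(I-P_b^J)A_b\mathcal Y_J^{(b)}\|^2\le\|A_b\mathcal Y_J^{(b)}\|^2\le9\kappa_b .$$
Thus $\sum_b\|A_b\mathcal Y_J\|^2=O(K^{-5})$.

In Case II, the heavy blocks contribute $O(K^{37-51})$ by (A.5). For a light block, $\|Q_{c_b}y\|^2\le\lambda_b$, so Lemma 3.3(b) gives
$$\|A_by\|^2\le8\mu_y(|T\cap b|\ge2)+8\lambda_b^2 .$$
By (A.4) and (SC2), these terms sum to $O(K^{30}/m+K^{-5})$. Again $\sum_b\|A_b\mathcal Y_J\|^2=O(K^{-5})$.

In both cases, (A.7) now yields $\|\mathcal Y_J'-\mathcal Y_J\|=O(K^{-5/2})\le K^{-2}$. This proves the claim.

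### A.2. A random merging satisfies the conditions

For (SC1), fix $T$ with $|T|\ge D+3$, and place its elements into blocks one at a time. Each placement changes the number of odd blocks by $\pm1$. If the final number is at most $D$, then at least two of the last $D+3$ placements lower it. Each of these starts from at most $2D+3$ odd blocks. Therefore
$$\Pr_h\big[\operatorname{odd}(T)\le D\big]\le\binom{D+3}2\Big(\frac{2D+3}m\Big)^2=O(K^{20}/m^2).$$
The same bound holds for the expectation of the left side of (SC1).

For (SC2), two given modes share a block with probability $1/m$. The left side thus has expectation at most $\binom{D+2}2/m=O(K^{10}/m)$.

For (SC3), the choice of $k_b$ implies
$$\Big(\sum_{k\in b^\circ}p_k\Big)^2\le\sum_{k\in b}p_k\sum_{l\in b\setminus\{k\}}p_l .$$
Summed over the blocks, the right side has expectation at most $(\sum_kp_k)^2/m=O(K^{12}/m)$.

By Markov's inequality, (SC1) and (SC2) fail with probability $O(K^{-2})$ for each of the $r+1$ values of $i$. Likewise, the probability that (SC3) fails for some block is $O(K^{-2})$. All conditions therefore hold with probability $1-O(1/K)$. Together with section A.1, this proves Theorem 4.1. ∎
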